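# Finite-State Traffic Signal Control Guarantees No More Throughput Than a Fixed-Time Plan

Claude

*Autonomous unpublished manuscript*

## Abstract

Detectors have a finite range, so a signal controller sees only truncated queues. Liao et al. (2025) sought a state representation of this kind that still stabilizes every feasible demand. We determine what such controllers can guarantee at intersections that need $k$ phases to serve all movements. (1) Every local finite-state controller whose detectors have any positive error rate is unstable on some network with load arbitrarily close to $1/k$. This holds for every detection range, memory size and decision rule. (2) The bound is exact, since the equal-split fixed-time plan is stable below $1/k$. For the standard eight-phase intersection, the best guarantee is therefore one quarter of capacity. (3) With exact detectors, the same threshold holds for truncated longest-queue control, truncated proportional control and round-robin actuated control, and one network defeats all detection ranges. (4) Generalized phase pressure control can be unstable at arbitrarily small load.

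## 1 Introduction

The theoretical appeal of pressure-based signal control is maximum stability: one local rule keeps queues bounded whenever any plan can (Varaiya, 2013). The proofs give the rule access to the full length of every queue.

An installed controller counts vehicles over a limited distance and has finitely many internal states. Generalized phase pressure (G2P) control builds the first restriction into its design (Liao et al., 2025). It truncates the incoming queue, uses no turn probabilities, and is claimed to remain maximally stable. One might expect such restrictions to cost little once the range and memory are large. Existing theory does not settle this, for two reasons:

1. Known unstable networks are built against one specific rule, whereas a learned policy can be an arbitrary function of its features.
2. These examples do not identify the best load that a whole class of controllers can guarantee.

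We show that the worst-case cost does not shrink at all as range and memory grow. Our contributions are:

1. We prove that the best guaranteed load of nondegenerate finite-state control is exactly $1/k$, and that a plan using no detectors attains it (Theorem 1).
2. We find the exact threshold for work-conserving controllers that protect each long queue by a fixed share of green, whatever else they observe (Theorem 2).
3. We give a counterexample to the stability theorem stated for G2P (Proposition 1).

## 2 Background

### 2.1 Preliminaries

**Traffic network.** We use the store-and-forward model in discrete slots. Movement $i$ has a queue $Q_i$. A signalized movement can discharge one vehicle in a green slot. An unsignalized movement has bounded, independent capacities whose law is constant or periodic in time. A discharged vehicle independently joins movement $j$ with probability $P_{ij}$, or leaves. The matrix $P$ has spectral radius below one. External arrivals are bounded and i.i.d. with mean vector $u$. The nominal flows are $f=(I-P^\top)^{-1}u$.

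**Intersection.** All intersections have the same movements and phases. They have *order* $k\ge2$ if $k$ phases cover all movements and some $k$ movements conflict pairwise. The standard eight-phase intersection has order 4.

**Load.** The load of an intersection is the least total fraction of time for which phases must be shown to carry $f$. The load of an unsignalized movement is its flow divided by its average capacity. The load of a network is the largest of these numbers. Demand is feasible when the load is below one.

**Guaranteed load.** A network is *stable* if $\sup_T T^{-1}\sum_{t\le T}\mathbb E|Q(t)|<\infty$ from every initial state. The *guaranteed load* of a controller is the supremum of those $\rho$ for which, installed at every intersection, it stabilizes all networks with load below $\rho$.

**Finite-state controller.** The controller has a range $B\ge1$ and a finite set of memory states. In each slot it has a memory state $\omega$ and reads $y=(\min(Q_i,B))_i$ at its own intersection. It draws a phase, possibly all-red, and its next memory state from a distribution $\pi(\cdot\mid\omega,y)$.

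It is *nondegenerate* if the support of $\pi(\cdot\mid\omega,y)$ does not depend on $y$. This includes:

- every finite automaton, deterministic or randomized, whose detectors return a uniformly random reading with some positive probability;
- every softmax or $\epsilon$-greedy policy on truncated queues, the current phase and bounded phase timers;
- every fixed-time plan.

Clearance intervals and minimum greens can be encoded in the memory.

**Sharing controller.** Suppose only $k$ pairwise conflicting movements carry traffic. A controller is *sharing*, with shares $p_i\ge0$ summing to one, if there are constants $B\ge1$ and $C$ such that:

- whenever some queue is at least $B$, a nonempty movement gets green;
- over any $n$ consecutive slots with $Q_i\ge B$, the conditional probabilities of green for $i$ sum to at least $p_in-C$.

Its memory and information are unrestricted. The following rules are sharing with $p_i=1/k$: serving the largest $\min(Q_i,B)$ with uniform tie-breaking; serving $i$ with probability proportional to $\min(Q_i,B)$; and round robin with equal maximum greens that skips empty movements.

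### 2.2 Related Work

Max-pressure control descends from Tassiulas and Ephremides (1992) and requires turn probabilities. Proportional allocation achieves maximum stability without them, but uses untruncated queues (Bramson et al., 2017; Nilsson and Como, 2019).

Limited information has been studied in single-hop systems. Mohan et al. (2020) attain full throughput on certain conflict graphs with one bit per queue. Xu and Zhong (2020) quantify how noisy information and finite memory reduce capacity.

Instability below capacity goes back to Kumar and Seidman (1990) and Rybko and Stolyar (1992). Bramson (1994) showed that FIFO can be unstable at arbitrarily low load. Bramson et al. (2021) proved instability of MaxWeight, and our last step follows the iteration over growing scales used there. Closest to Theorem 2 is the study of underload instability of generalized processor sharing by Ajmone Marsan et al. (2004). Each of these works concerns particular disciplines. We know of no earlier sharp threshold for arbitrary finite-state control of networks.

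We ask three questions. **RQ1**) How much load can any bounded state representation guarantee? **RQ2**) Does a longer range repair the usual truncated rules? **RQ3**) Is G2P maximally stable?

## 3 Method

We first extract a few constants from the controller. We then use them to build a ring of routes in which a backlog moves around and grows. Fix $0<\varepsilon<1/2$ and put $\delta=\varepsilon/4$.

### 3.1 Valves

We send traffic only to $k$ pairwise conflicting movements, numbered $1,\dots,k$.

For a nondegenerate controller, the graph of possible memory transitions does not depend on the reading. Fix a closed communicating class reachable from the initial memory state. Let $\mu_i(y)$ be the stationary frequency of green for movement $i$ in this class when the reading is frozen at $y$.

Suppose $\mu_i(Be_i)\le1/k$ for some $i$. Then a single intersection with Bernoulli demand $1/k+\varepsilon$ on movement $i$ is already unstable. By nondegeneracy a long queue is reachable from the empty state, and it then grows linearly with positive probability.

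We therefore assume $\mu_i(Be_i)>1/k$ for all $i$. Nondegeneracy then gives $\gamma:=\min_{i,y}\mu_i(y)>0$. Put $p_i=\mu_i(B\mathbf 1)$, renumber so that $p_1$ is smallest, and put $c=\mu_1(Be_1)$.

For a sharing controller, use its shares, with $p_1$ smallest, and put $c=1$. In both cases
$$p_1\le 1/k<c,\qquad \chi:=(kc-1)/2>0 .$$

We call the intersection a *valve*, movement 1 its *main*, and the movements $j\ge2$ with $p_j>0$ its *gates*. Traffic on the gates slows the main.

### 3.2 The Speed Profile

**Lemma 1.** There are $L\ge3$, $\lambda>1$ and $0<v_1<\dots<v_L$ with the following properties.

1. $1-\delta<v_1<1$ and $v_L>1/\delta$.
2. $v_{L-l}/v_L\le v_i/v_{i+l}$ for $1\le i<i+l\le L$, and $v_iv_{L-i}\le v_L$ for $1\le i<L$.
3. $\lambda$ is a simple root of $\sum_{i=1}^L(v_i-1)z^{i-1}$, and all other roots have smaller modulus.
4. For $1\le i<L$,
$$m_i:=\frac{\sum_{j>i}v_j\lambda^j}{\sum_{j>i}\lambda^j}\;<\;\kappa_i:=v_i\bigl(1+\chi(1-v_{L-i}/v_L)\bigr).$$
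5. $v_{i+1}<v_i\bigl(1+\chi(1-1/v_L)\bigr)$ for $1\le i<L$.

*Proof:* See Appendix A.1.

Defining $m_0$ by the same formula, we have $1=m_0<m_1<\dots<m_{L-1}=v_L$ and $m_i>v_i$. For $0<s<1$, set
$$b=sp_1+(1-s)c,\qquad b'=sp_1+1-s,\qquad A=s\sum_{j\ge2}p_j,\qquad G(\sigma)=c-(c-b)\sigma .$$
For sharing controllers $b'=b$. For the others, $p_1>0$ and so $b'/b\to1$ as $s\to1$. We can therefore fix $s$ close enough to one that $b\le p_1+\delta$ and
$$G(\sigma)\ge b\bigl(1+\chi(1-\sigma)\bigr)\quad(0\le\sigma\le1),\tag{1}$$
$$\tfrac{b'}{b}\,v_1<1,\qquad \tfrac{b'}{b}\,v_{i+1}<v_i\bigl(1+\chi(1-1/v_L)\bigr)\quad(1\le i<L).\tag{2}$$

### 3.3 The Ring Network

Fix an integer $W\ge A/b$. There are $L$ *routes*, indexed modulo $L$. Each has $W$ parallel *strands* of $L-1$ valves, followed by one *limiter*. The limiter is an unsignalized movement with Bernoulli($A$) capacity.

1. Each strand receives Bernoulli($b/v_1$) external arrivals at the main of its first valve.
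2. From the main of valve $i<L-1$, a vehicle joins the next main with probability $v_i/v_{i+1}$ and otherwise leaves.
3. From the last main, it joins the limiter with probability $Av_{L-1}/(Wbv_L)$ and otherwise leaves.
4. From limiter $n$, it visits in a fixed order all valves $i$, on all strands of routes $r$, with $r+i\equiv n \pmod L$. At each it uses gate $j$ with probability proportional to $p_j$. It then leaves.

Main $i$ has nominal flow $b/v_i$, and a limiter has nominal flow $A/v_L$. So limiters have load below $\delta$, and valves have load
$$b/v_i+A/v_L\le (p_1+\delta)/(1-\delta)+\delta<p_1+\varepsilon .$$

This is the *plain ring*. The *platoon ring* is obtained by inserting an unsignalized movement in front of every main, gate and limiter. Each inserted movement has capacity $kWN$ in every $N$-th slot and zero otherwise. It releases its whole content each time, and its load is at most $1/k$.

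Informally, the ring works as follows. One route at a time releases its backlog, and the released vehicles slow one valve on every other strand. When that route is empty, the next one starts to release, and every bottleneck advances by one valve. Successive releases lengthen by a factor close to $\lambda$.

### 3.4 Stability Analysis

**Theorem 1.** Let the intersections have order $k\ge2$. For every nondegenerate finite-state controller and every $\varepsilon>0$, there is a network with load at most $1/k+\varepsilon$ which, started empty, satisfies
$$\mathbb P\Bigl(\liminf_{t\to\infty}|Q(t)|/t>0\Bigr)>0.\tag{3}$$
The plan that cycles equally through $k$ covering phases stabilizes every network with load below $1/k$. Hence the best guaranteed load in this class is exactly $1/k$.

**Theorem 2.** For every share vector $p$ and every $\varepsilon>0$, there is one network with i.i.d. capacities and load at most $\min_ip_i+\varepsilon$ on which every sharing controller with shares $p$ satisfies (3) from suitable initial queues. The network does not depend on $B$, $C$ or the controller. Conversely, these controllers stabilize every network that uses only their $k$ movements and has load below $\min_ip_i$.

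*Proof:* See Appendix A for instability and Appendix B for stability.

## 4 Results

### 4.1 G2P Control

In G2P, the pressure of a movement is its truncated queue, which is at most some constant $B$, minus the total queue on its outgoing road. A phase with the largest total pressure is shown.

**Proposition 1.** On a $2\times2$ grid of eight-phase intersections, G2P is unstable at arbitrarily small positive load.

*Proof.* Consider the four roads running counterclockwise around the block. Let vehicles on them turn left, or go straight and exit, with equal probability. Put $B+1$ vehicles in each of their left-turn queues and leave all other queues empty. Give an arbitrarily small demand to one external through movement that leads onto these roads.

Every movement leading onto these roads has negative pressure. Every other movement is empty and has pressure zero. Each intersection has a phase made only of movements of the second kind. So no vehicle is ever discharged, and the entry queue grows linearly. ∎

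Thus Theorem 1 of Liao et al. (2025) is false. Its proof treats the truncated and residual queues as linear functions of the queue vector.

### 4.2 Scope of the Bound

Theorem 1 also covers finite-state controllers that read, through noisy detectors, all queues within a fixed number $r$ of movements. Insert $r$ unsignalized movements of ample capacity immediately before and after each signalized movement. The upstream ones are empty except for $r$ slots in every $N$. For each frozen $y$, the memory and the downstream contents together form a finite chain with one recurrent class, in which every movement gets green. Lemma 2 below uses nothing more, and the added delays cost $O(r/N)$.

The theorems are worst-case statements. The rings are large and are not grids, and $N$ depends on the controller. Theorem 1 does not apply to unbounded memory or to a controller tuned to the given demand. We leave open the case of degenerate finite-state controllers that are not sharing.

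## 5 Conclusions

No local nondegenerate finite-state controller guarantees more throughput than the equal-split fixed-time plan [**RQ1**]. The usual truncated rules fail just above this threshold on a single network, however long their range [**RQ2**]. G2P has guaranteed load zero [**RQ3**]. A better guarantee needs something outside the hypotheses of Theorem 1, such as unbounded state, coordination across the network, or restrictions on topology or demand.

# Appendix

## A Proof of Instability in Theorems 1 and 2

We use the platoon ring for Theorem 1 and the plain ring for Theorem 2.

### A.1 Proof of Lemma 1

Choose $\alpha\in(0,1)$ and then $\beta\in(0,\delta)$ with
$$\frac{1+\alpha}{1-\alpha}<1+\frac\chi2,\qquad \frac{1+\beta}{1-\beta}<1+\frac{\chi\alpha}2 .$$
Put $K=1+1/\delta$ and
$$g_j=\prod_{l=1}^j(1-\alpha/l),\qquad V_j=1-\beta+Kg_j,\qquad v_i=V_{L-i},$$
where $L$ will be large. The sequence $g_j$ decreases to zero and is log-convex. It satisfies
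$$\sum_{j\ge0}g_j\zeta^j=(1-\zeta)^{\alpha-1},\qquad \sum_{l<j}g_l=\frac{jg_j}{1-\alpha}.$$

*Parts 1, 2 and 5.* For large $L$ we have $v_i<1$ whenever $i\le L/2$. This gives part 1 and the second claim of part 2. The sequence $V_j$ is log-convex, being a sum of log-convex sequences. So $V_l/V_0\le V_{j+l}/V_j$, which is the first claim of part 2. Part 5 follows from $v_{i+1}/v_i\le1/(1-\alpha)$ and $v_L\ge2$.

*Part 3.* The polynomials $\Phi_L(\zeta)=\sum_{j<L}(V_j-1)\zeta^j$ converge locally uniformly in the unit disc to
$$\bigl(K(1-\zeta)^\alpha-\beta\bigr)/(1-\zeta).$$
This function has exactly one zero there, the simple zero $\zeta_*=1-(\beta/K)^{1/\alpha}$. Fix a radius in $(\zeta_*,1)$. By Hurwitz's theorem, for large $L$ the polynomial $\Phi_L$ has exactly one zero $\zeta_L$ in the closed disc of that radius. It is simple and real, and $\zeta_L\to\zeta_*$. Take $\lambda=1/\zeta_L$.

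*Part 4.* Write $j=L-i$ and $\zeta=\zeta_L$. Then $m_i$ is the average of $V_0,\dots,V_{j-1}$ with weights $\zeta^l$.

Suppose $\zeta^j\le1/2$. Since $\Phi_L(\zeta)=0$,
$$\sum_{l<j}(V_l-1)\zeta^l=\sum_{j\le l<L}(1-V_l)\zeta^l\le\frac{\beta\zeta^j}{1-\zeta}.$$
Hence $m_i\le1+\beta$, and $m_i/v_i\le(1+\beta)/(1-\beta)$. Also $v_{L-i}/v_L\le V_1/V_0\le1-\alpha/2$, so $\kappa_i/v_i\ge1+\chi\alpha/2$.

Suppose $\zeta^j>1/2$. The weights then differ by at most a factor of two, so
$$m_i-V_j\le\frac{2K}{j}\sum_{l<j}(g_l-g_j)=\frac{2\alpha}{1-\alpha}Kg_j .$$
Thus $m_i/v_i\le(1+\alpha)/(1-\alpha)$. In this case $j$ is bounded independently of $L$. For large $L$ we therefore have $v_{L-i}=v_j<1$, and $\kappa_i/v_i\ge1+\chi/2$.

In both cases $m_i<\kappa_i$. ∎

### A.2 Response to a Platoon

This subsection concerns nondegenerate controllers. Starting from $x\in\mathbb R_+^k$, let each positive coordinate $i$ decrease at rate $\mu_i(B\mathbf 1_J)$, where $J$ is the current set of positive coordinates. Let $F(x)$ be the amount removed in one unit of time. It depends only on $\min(x,2)$.

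**Lemma 2.** $F$ is uniformly continuous. Suppose a valve starts with queues $Nx$ and receives no arrivals for $N$ slots. Its departures divided by $N$ differ from $F(x)$ by $o(1)$ in $L^1$ as $N\to\infty$. The convergence is uniform in $x$ and in the memory state within the chosen class.

*Proof.* Queues only decrease, so the reading changes at most $kB$ times. Solve the Poisson equation of the finite memory chain for each frozen reading. This expresses the number of greens given to $i$ up to slot $t$ as $\sum_{t'<t}\mu_i(y(t'))$, plus a martingale with bounded increments, plus a bounded term. The last two terms are $O(\sqrt N)$ in $L^1$, uniformly over $t\le N$.

We may assume $x\in[0,2]^k$. Take any limit of the rescaled queue paths, and an interval on which its support $J$ is constant. Queues outside $J$ have size $o(N)$ and get green with frequency at least $\gamma$, so they are empty after $o(N)$ slots. The reading is then $B\mathbf 1_J$. The limit is therefore the path that defines $F$.

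The same argument applies to limits of the deterministic paths and proves continuity. Compactness gives uniformity. ∎

If $x\ge tp$ with $0\le t\le1$, all coordinates stay positive until time $t$. Hence
$$F_j(x)\ge\min\{x_j,\;tp_j+\gamma(1-t)\},\qquad F_1(x)\le tp_1+1-t.\tag{4}$$
If moreover $x_j=tp_j$ for all $j\ge2$, the gates empty simultaneously, and
$$F_1(x)=\min\{x_1,\;tp_1+(1-t)c\}.\tag{5}$$

### A.3 Limits and the Valve Lemma

The *state* is the vector of contents of the mains, gates and limiters. Fix a horizon $H$.

**Platoon ring.** Group the slots into rounds of length $N$, each starting when the platoons arrive. Let $q(\tau)$ be the state at round $\tau$ without the new platoons, $a(\tau)$ the platoons, and $d(\tau)$ the departures, all divided by $N$. Then $q(\tau+1)=q(\tau)+a(\tau)-d(\tau)$, and $a,d$ are bounded independently of $N$. Extend $F$ to limiters by $F(x)=\min(x,A)$, and put
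$$\mathrm{err}(\tau)=|a(\tau+1)-u-P^\top d(\tau)|+|d(\tau)-F(q(\tau)+a(\tau))|,$$
with $u$ and $P$ taken from the plain ring. An *$\eta$-run of scale $R$* is any nonnegative sequence over $HR$ rounds that satisfies this balance equation, these bounds, and $\sum_\tau\mathrm{err}(\tau)\le\eta R$. The definition does not involve $N$.

**Plain ring.** Rounds are single slots. An $\eta$-run is a path over $HR$ slots that obeys the first sharing rule and satisfies the following on every subinterval, up to an error $\eta R$:

- arrivals equal $u$ per slot plus $P^\top$ times the departures;
- a limiter discharges at most $A$ per slot, and exactly $A$ if it is never empty;
- a signalized movement $i$ whose queue stays at least $B$ discharges at least $p_i$ per slot.

**Limits.** Take runs with $\eta\to0$ and $R\to\infty$, and divide time, state and cumulative flows by $R$. If the scaled initial states are bounded, a subsequence converges uniformly to Lipschitz functions. We call such a convergent sequence a *limit*. From now on, *backlogged*, *empty* and *rate* refer to the limiting functions, and statements about rates hold almost everywhere.

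In the platoon ring we also need to control individual rounds. Write $X\lesssim Y$ on an open interval if, on each compact subinterval and for each $\theta>0$, only $o(R)$ rounds have $X>Y+\theta$. In the plain ring, let $\lesssim$ simply compare rates. Write $\approx$ when both $\lesssim$ and $\gtrsim$ hold. Since flows are bounded, these relations imply the corresponding relations between rates. For a constant $y$, boundedness also gives:

(R) A flow that has rate $y$ and satisfies $\lesssim y$ or $\gtrsim y$ satisfies $\approx y$.

For a single queue in the platoon ring we have:

(D) If $q(\tau+1)\lesssim(q(\tau)-\xi)_+$ with $\xi>0$, the queue drains at rate at least $\xi$ while backlogged. On intervals where it is empty, $q\approx0$ and hence $d\approx a$.

To prove (D), sum $q(\tau)-q(\tau+1)\gtrsim\min(q(\tau),\xi)$ over the rounds.

In both rings, a limiter always has output $\lesssim A$, and has output $\approx A$ while backlogged. If its input is $\approx y<A$, it drains at rate $A-y$ and then has output $\approx y$.

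The *level* of a gate flow is its total size divided by $A$.

**Lemma 3.** Suppose that on an open interval a valve has gate input level $\sigma\lesssim\bar\sigma$, for a constant $\bar\sigma\le1$. Suppose also that either (i) its main is backlogged throughout, or (ii) its main input is $\gtrsim y$ for a constant $y\ge b\bar\sigma$.

(a) Backlogged gates drain at a rate bounded below by a positive constant.

(b) Once the gates are empty, their output level is $\lesssim\bar\sigma$. Wherever the main is then backlogged, its rate is $G$ evaluated at the limiting gate level.

(c) Once the gates are empty, the main output is $\gtrsim G(\bar\sigma)$ in case (i), and $\gtrsim\min\{y,G(\bar\sigma)\}$ in case (ii).

(d) Even without (i) or (ii), if $\sigma\approx1$ and the gates start empty, the main has rate at most $b'$.

*Proof.* Consider first the platoon ring. The routing gives $a_j\approx\sigma sp_j$ for each gate. Since $b\ge sp_1$, either hypothesis gives $x:=q+a\gtrsim\sigma sp$. By (4) and uniform continuity,
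$$q_j(\tau+1)\lesssim\bigl(q_j(\tau)-\gamma(1-s)\bigr)_+ .$$
Now (D) gives (a). Once the gates are empty, it also gives $d_j\approx x_j\approx\sigma sp_j$. Then (5) yields $d_1\approx\min\{x_1,G(\sigma)\}$. As $G$ is affine and decreasing, (b) and (c) follow.

For (d), we have $x_j\gtrsim sp_j$ for the gates. In each round either $d_1\le x_1\le sp_1$, or (4) applies with $t=s$ up to a vanishing error. So $d_1\lesssim b'$.

Now consider the plain ring. A backlogged gate has input rate at most $sp_j$ and output rate at least $p_j$. This gives (a) with no hypothesis on the main. With empty gates, the main has rate at most $1-A\sigma=G(\sigma)$, with equality where it is backlogged. Where it is empty, its output rate equals its input rate. This gives (b)–(d). ∎

### A.4 One Window

The *speed* of a main or limiter is its output divided by its nominal flow. Sources have speed 1. The level leaving a limiter is its speed divided by $v_L$.

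The *lag* of main $i$ is the sum, over mains $h\le i$ of its strand, of content divided by nominal flow. The lag of a limiter is the average lag of the last mains of its route, plus its own content divided by its nominal flow. Every lag $\Lambda$ is nonnegative and satisfies
$$\dot\Lambda=1-\text{speed}.\tag{6}$$

We will divide time into *windows* $n=0,1,\dots$. In window $n$, route $r$ has the *position* $i\in\{1,\dots,L\}$ with $i\equiv n-r \pmod L$. If $i<L$, main $i$ of each strand is a *front*. Mains with index above $i$ are *ahead*, and those with index below $i$ are *behind*. The fronts belong to exactly the valves visited after limiter $n$.

A state is *$n$-active* if limiter $n$ and all fronts are backlogged. It is *$n$-clean* if all gates, all mains ahead and all other limiters are empty.

**Lemma 4.** Let a limit be $n$-active on an open interval. Let $\theta$ be the total content, at its left end, of the queues that are empty in an $n$-clean state. After time $O(\theta)$, and for the rest of the interval:

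- the state is $n$-clean;
- a front at position $i$ has speed $v_i$, and limiter $n$ has speed $v_L$;
- a backlogged main $h$ that is behind has speed at least $\kappa_h$.

*Proof.* For $0\le l<L$, let layer $l$ consist of limiter $n+l$ and the valves visited after it. Put $\sigma_l=v_{L-l}/v_L$. We prove by induction on $l$, and within a layer in visiting order, that after time $O(\theta)$:

- the gates are empty and carry level $\approx\sigma_l$;
- a main at or ahead of a front at position $i$ has speed $\approx v_i$, and is empty if it is ahead;
- a main that is behind has speed $\gtrsim1$.

Each queue that must empty will drain at a fixed positive rate once its turn comes. Contents grow at bounded rates meanwhile, so the total delay is $O(\theta)$.

In layer 0, the limiter emits level $\approx1$ and all mains are backlogged. Lemma 3 and (R) show that each valve in turn clears its gates, passes on level $\approx1$, and has main output $\approx b$. At position $i$ this is speed $v_i$.

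Let $l\ge1$. Route $n+l$ has position $L-l$, and its last mains lie in layer $l-1$. So its limiter has input speed $\approx v_{L-l}<v_L$. It empties and then emits level $\approx\sigma_l$.

Consider a main of layer $l$ on a route at position $i$. There are two cases.

*It is ahead, with index $i+l$.* Its predecessor lies in layer $l-1$, so its input is $\approx y=bv_i/v_{i+l}$. By Lemma 1(2), $b\sigma_l\le y<b\le G(\sigma_l)$. Lemma 3 shows that the gates empty, and then the main empties. By (R), the outputs are $\approx\sigma_l$ and $\approx y$.

*It is behind, with index $h=i+l-L\le l$.* Its predecessor is a source, or a main behind in layer $l-1$. So its input is $\gtrsim y=b/v_h$. By Lemma 1(2), $\sigma_l\le v_{L-h}/v_L\le1/v_h$, and Lemma 3 applies. By (1), $G(\sigma_l)\ge b\kappa_h/v_h>y$. Its speed is therefore $\gtrsim1$, and at least $\kappa_h$ while it is backlogged. Its gates empty and pass on level $\approx\sigma_l$. ∎

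**Lemma 5.** Suppose that at time $t$ a limit is $n$-clean, all fronts are backlogged, and limiter $n$ has lag zero. Then it is $(n+1)$-clean at $t$, and $(n+1)$-active on some interval $(t,t')$.

*Proof.* Zero lag means that the limiter and all mains of route $n$ are empty. This gives the first claim.

The old fronts remain backlogged for a while. By Lemma 3 with $\bar\sigma=1$, their gates stay empty, and their rate is $G$ of the level leaving limiter $n$. By (6), the average of this level over any interval starting at $t$ is at most $1/v_L$. By (1) and (2), an old front at position $i$ therefore has average speed greater than $(b'/b)v_{i+1}$ over every short interval starting at $t$. Likewise the sources have speed $1>(b'/b)v_1$.

Taking $i=L-1$ shows that limiter $n+1$ is backlogged immediately after $t$, so it emits level $\approx1$. Consider the first valve it feeds, and let $j$ be its index. By Lemma 3(d), its main has speed at most $(b'/b)v_j$. This is less than its average input speed, so it is backlogged immediately after $t$. By Lemma 3(a,b) and (R), its gates stay empty and pass on level $\approx1$. Repeating this along the visiting order treats every new front. ∎

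### A.5 Growth of the Backlog

**Lemma 6.** There are a compact set $\mathcal U$ of states and a horizon $H$ with the following property. For every limit starting in $\mathcal U$, there are $t\le H$ and $w\in[2,H]$ such that the state is nonzero on $[0,t]$, and the state at $t$ divided by $w$ lies in the interior of $\mathcal U$. The interior is taken relative to the nonnegative orthant.

*Proof.* **Step 1: the timetable.** Given a 0-clean state with limiter lags $\ell_0,\dots,\ell_{L-1}$, define window lengths $w_0,w_1,\dots$ by
$$\sum_{j=0}^{\min(n,L-1)}(v_{L-j}-1)\,w_{n-j}=\begin{cases}\ell_n,&n<L,\\0,&n\ge L.\end{cases}\tag{7}$$
By (6), these equations say that if every route moves at speed $v_i$ in position $i$, then limiter $n$ has lag zero at the end of window $n$.

Let $\ell^*$ be the lag vector for which $w_0=1/2$ and $w_n=\lambda^n$ for $n\ge1$. If $|\ell-\ell^*|=O(\theta)$, then Lemma 1(3) gives
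$$w_n=\lambda^n(1+O(\theta))\ \text{ for all }n\ge1,\qquad w_{n+1}/w_n\to\lambda.\tag{8}$$
Both statements are uniform for small $\theta$.

The *deadline* $T$ of a route is the end of its current or next window in position $L$. The *required speed* of one of its mains, or of its limiter, is $M=1+\Lambda/(T-t)$. Sources have $M=1$. By (6),
$$\dot M=\frac{M-\text{speed}}{T-t}.\tag{9}$$
A main is backlogged exactly when its $M$ exceeds that of its predecessor. The same holds for a limiter, using the average over its predecessors.

**Step 2: the target set.** Put $\hat m_h=m_h$ for $h\le L-2$, and
$$\hat m_{L-1}=\max\{m_{L-2},\,2v_L-\kappa_{L-1}\}<v_L .$$
Let $\mathcal K$ be the set of 0-clean states in which:

- limiter 0 has lag $\ell_0^*$;
- each front of route $n$ has lag $\ell_n^*$;
- each main $h$ that is behind has $M\le\hat m_h$.

In such a state, a front at position $i$ has $M$ equal to the average that defines $m_{i-1}$, with the weight of $v_i$ halved. So $M>m_{i-1}$. Limiter 0 has $M=v_L>\hat m_{L-1}$. Thus every state in $\mathcal K$ is 0-active. The set $\mathcal K$ is compact, and it is nonempty because the mains behind may be empty.

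Let $\mathcal U$ be the closed $\theta$-neighborhood of $\mathcal K$, with $\theta$ small. By Lemma 4, a limit starting in $\mathcal U$ is 0-clean and 0-active after time $O(\theta)$, and is still within $O(\theta)$ of $\mathcal K$. Restart the clock there and form the timetable (7).

Call a front *on schedule* if the front lag of its strand has changed at rate $1-v_i$ in each position $i$ since time 0, or since its last deadline, where it restarts from zero. By (7) and (8), a front on schedule ends position $i$ with
$$M=m_i+O(\theta)\in(v_i,\kappa_i).\tag{10}$$
The error includes the $O(\theta)$ differences between strands, which vanish at the first deadline. In late windows, (8) improves (10) to $M=m_i+o(1)$.

**Step 3: every limit follows the timetable.** We show by induction that at the start of window $n$:

- the state is $n$-clean, and is $n$-active immediately afterwards;
- the fronts are on schedule, and limiter $n$ has $M=v_L$;
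- every main $h$ that is behind has $M<\kappa_h$.

This holds for $n=0$ when $\theta$ is small. While the state remains $n$-active, Lemma 4 applies with no delay, and we obtain three facts.

First, $M$ is nonincreasing for every main behind. This follows by induction along the strand. Where the main is empty, its $\dot M$ equals that of its predecessor almost everywhere. Where it is backlogged with $M<\kappa_h$, (9) gives $\dot M<0$.

Second, for a front, $(M-v_i)(T-t)$ is constant, and it is positive by (10). So its $M$ strictly increases while that of its predecessor does not. The front stays backlogged up to and including the end of the window.

Third, limiter $n$ keeps $M=v_L$. The average for its predecessors is smaller and nonincreasing, so the limiter stays backlogged until the window ends. Its lag is then zero.

Activity therefore lasts for the whole window, and Lemma 5 applies at its end. The old fronts become mains behind, with $M<\kappa_i$ by (10). The new fronts are on schedule, and limiter $n+1$ has $M=v_L$ by (7). This completes the induction.

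**Step 4: return to the target.** Let $n$ be a large multiple of $L$, and divide the state at the midpoint of window $n$ by $w_n$. The result is 0-clean. By (7) and (8), its front and limiter lags tend to those in $\mathcal K$. By Step 3, each main $h$ that is behind has $M\le m_h+o(1)$.

It remains to bound $M$ for a last main of route $n$. If that main was empty at some time in the first half of the window, then $M\le m_{L-2}+o(1)$. Otherwise it started with $M=v_L$ and had speed at least $\kappa_{L-1}$ for half the window, so $M\le2v_L-\kappa_{L-1}$.

By compactness, the distance from the rescaled state to $\mathcal K$ tends to zero, uniformly over all limits starting in $\mathcal U$. Fix $n$ for which this distance is below $\theta/2$ and $w_n\ge2$. Take $H$ larger than every possible end time of window $n$. ∎

### A.6 The Stochastic Network

There is an $\eta>0$ with the following property. Every $\eta$-run of scale $R\ge1/\eta$ that starts in $R\,\mathcal U$ enters $R'\mathcal U$ for some $R'\in[2R,HR]$, and has total content at least $\eta R$ until then. Otherwise a sequence of counterexamples with $\eta\to0$ would have a limit contradicting Lemma 6.

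In the platoon ring, Lemma 2 and the law of large numbers let us fix $N$ so large that the conditional mean of $\mathrm{err}(\tau)$ is always at most $\eta/(4H)$. In the plain ring, the errors are controlled by finitely many martingales with bounded increments, together with the constant $C$. In both cases Azuma's inequality applies. Given the past, and for large $R$, the next $HR$ rounds fail to be an $\eta$-run with probability at most $C_1e^{-c_1R}$, for constants $C_1,c_1>0$.

Start in $R_0\,\mathcal U$ and repeat this step at the successive entrance times. The scales satisfy $R_{j+1}\ge2R_j$, so for large $R_0$ all steps succeed with probability at least $1/2$. Step $j$ ends by round $H(R_0+\dots+R_j)\le2HR_j$, and the total content during it is at least $\eta R_j$. This proves (3) from these initial states, which is the instability claim of Theorem 2.

For Theorem 1, we must still reach $R_0\,\mathcal U$ from the empty network. By nondegeneracy, any finite sequence of phases that is possible under some readings has positive probability under the true readings. So all controllers can enter the chosen memory class. By imitating the readings $B\mathbf 1$ and $Be_1$ in alternation, each can then give its main any green frequency in $[p_1,c]$.

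Fix $z\in\mathcal K$ and a small $\nu>0$. The following history over $\lceil R_0/\nu\rceil$ rounds has positive probability:

- sources emit with frequency $c$, and every vehicle continues to the end of its strand;
- main $i$ of a strand with target contents $z_1,\dots,z_{L-1}$ gets green with frequency $c-\nu(z_1+\dots+z_i)$;
- each limiter has zero capacity, and is joined with frequency $\nu$ times its target content.

The resulting state is $R_0z+o(R_0)$, which lies in $R_0\,\mathcal U$ for large $R_0$. ∎

## B Proof of Stability in Theorems 1 and 2

This is a standard drift argument. In both theorems, every movement $i$ with a long queue is guaranteed an average service rate greater than $f_i$, up to a bounded deficit and a martingale. For the fixed-time plan this holds because each signalized flow is at most the load of its intersection.

Put $Z=(I-P^\top)^{-1}Q$, $\phi=(I-P^\top)^{-1}\mathbf 1$ and $Y=\max_iZ_i/\phi_i$. The expected increment of $Z_i$ is $f_i$ minus the expected discharge of movement $i$. Moreover,
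$$Q_i=Z_i-\sum_jP_{ji}Z_j\;\ge\;Y-\phi_i\,(Y-Z_i/\phi_i).$$

Let $C_2$ bound the one-slot change of every $Z_i/\phi_i$, and consider a block of $n$ slots. A coordinate that starts below $Y-(C_2+1)n$ ends below $Y-n$.

For any other coordinate, the display gives $Q_i\ge Y-O(n)$ throughout the block. When $Y$ is large, this queue is therefore long throughout. Its $Z_i$ falls by a fixed positive multiple of $n$, up to an error that is $O(\sqrt n)$ in $L^1$.

For a fixed large $n$, the expected change of $Y$ over a block is thus at most $-1$ whenever $Y$ is large. Increments are bounded, so the expected change of $Y^2$ is at most a constant minus $2Y$. Summing over blocks bounds the time average of $\mathbb EY$, and hence that of $\mathbb E|Q|$. ∎
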